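# Tensor Policy Search: Trading Computation for Data in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a batch policy search algorithm that turns extra computation into data efficiency at a provable rate. For policies with $d$ parameters and a chosen level $\ell$, it spends $d^{O(\ell)}$ operations on each step of data. From $\tilde O(L^2\ell(d/\ell)^k)$ episodes of length $L$ in any partially observable environment, it returns a history-dependent policy within a fixed $\epsilon$ of the globally best feasible policy. We prove this in two settings. For linearly parameterized policies, which include all tabular memoryless policies, $k=\lceil L/2\rceil$, provided that the horizon is fixed and the behavior policy's action probabilities are bounded below. For linear-Gaussian policies at any horizon, $k\le K/2+O(\sqrt K)$, provided that their cumulative Kullback–Leibler divergence from the behavior policy is almost surely at most a fixed $K$. Assuming subexponential hardness of noisy XOR, the first exponent is optimal for every even $L\ge4$ and every level $\ell\approx d^\gamma$ with $0\le\gamma<1$. Under a similar assumption about single-index models, the second is optimal to leading order in $K$. We also prove an unconditional statistical query lower bound with the same leading order.

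## 1. Introduction

We study how much computation a batch policy search algorithm needs in order to match a globally optimal policy in a *partially observable Markov decision process* (POMDP). *Magical policy search* (Thomas and Brunskill, 2016, MPS) uses logged episodes to predict the performance of every feasible policy and returns the policy with the best prediction. Each episode informs all of the predictions, so the approach can be very data efficient. However, it must solve a nonconvex problem globally, which its authors identify as its main weakness.

They suggest strengthening the inner search when the results are poor. This leaves open what a stronger search is worth. If we can afford more than polynomial time but less than exhaustive search, how many episodes do we need? Could a better algorithm keep the data efficiency without the cost?

We answer these questions for two standard families of policies, with no structural assumptions about the environment. Our algorithm, *tensor policy search* (TPS), can be run with any time budget $d^{O(d^\gamma)}$, where $\gamma\in[0,1]$. Ignoring logarithms and a factor of $L^2$, it then needs

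$$n=d^{\,\gamma+(1-\gamma)k}\tag{1}$$

episodes, where $k$ depends on the family. The exponent falls linearly from $k$, at polynomial time, to one, at the cost of exhaustive search.

We show that: **1)** for linear policies with a fixed horizon and an exploratory behavior policy, $k=\lceil L/2\rceil$, **2)** for Gaussian policies whose divergence from the behavior policy is almost surely at most $K$ nats per episode, $k\le K/2+O(\sqrt K)$ at any horizon, and **3)** under average-case hardness assumptions, no algorithm improves on (1) for linear policies with even $L\ge 4$, or improves its leading term in $K$ for Gaussian policies. In particular, under the noisy XOR assumption, learning tabular policies from $\tilde O(d)$ episodes takes nearly exponential time even when $L=3$.

## 2. Notation and Problem Statement

An episode consists of observations and actions $S_1,A_1,\dots,S_L,A_L$ and a return $G\in[0,1]$. The environment is an arbitrary POMDP. A policy may depend on the *history* $h_t\coloneqq(S_1,A_1,\dots,S_t)$, and $v(\pi)$ denotes its expected return. The *historical data* consists of $n$ independent episodes from a known *behavior policy*, $\pi_b$. Unless stated otherwise, expectations are under $\pi_b$. We write $y_+\coloneqq\max(y,0)$, and $\preceq$ is the positive semidefinite order.

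The *feasible set* is $\{\pi_\theta:\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^d$. Each $\pi_\theta$ is absolutely continuous with respect to $\pi_b$ and has *importance weight* $w_\theta\coloneqq\prod_t\pi_\theta(A_t|h_t)/\pi_b(A_t|h_t)$. A known $\rho\ge1$ bounds $\|\theta\|$ on $\Theta$. It enters our bounds only through logarithms. We consider two families.

**Linear policies.** The action set is finite, $\pi_b(a|h)\ge\pi_{\min}>0$, and $\pi_\theta(a|h)=\theta^\top\phi(h,a)$ for known features with $\|\phi\|\le\rho$. The set $\Theta$ contains every $\theta$ with $\|\theta\|\le\rho$ that defines a policy. Indicator features for observation-action pairs give all memoryless policies.

**Gaussian policies.** After subtracting the behavior policy's mean and whitening, $\pi_\theta$ draws $A_t\sim\mathcal N(\Phi_t\theta,I)$, and $\pi_b=\pi_0$. The matrix $\Phi_t$ is any known function of $h_t$ with $\sum_t\|\Phi_t\|_F^2\le\rho^2$. A PID controller with exploration noise is an example. The feasible set is the trust region

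$$\Theta_K\coloneqq\Big\{\theta:\ \|\theta\|\le\rho,\ \ \tfrac12\sum_{t=1}^L\|\Phi_t\theta\|^2\le K\text{ almost surely}\Big\}.$$

The constrained quantity is the sum of the per-step Kullback–Leibler divergences. The algorithm knows $K>0$, but it need not know $\Theta_K$.

The goal is to return a policy $\hat\pi$ with $v(\hat\pi)\ge\sup_{\theta\in\Theta}v(\pi_\theta)-\epsilon$. In both our upper and lower bounds, $\hat\pi$ may lie outside the feasible set, and the cost of executing it counts as computation.¹

¹ We count arithmetic operations on real numbers, charge $N^{O(1)}$ for an $N\times N$ eigendecomposition, and exclude the cost of computing features and sampling from $\pi_b$.

## 3. Background: Global Optimality in Policy Search

Kearns et al. (1999), Peshkin and Mukherjee (2001), and Jia et al. (2023) bound the number of episodes needed to compete with a policy class. Like MPS, their methods presume that one can search the class globally.² That search is hard: optimizing a stochastic controller is NP-hard even when the POMDP is known (Vlassis et al., 2012).

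Computational guarantees typically rest on properties of the environment, such as value functions that are well approximated by the features (Agarwal et al., 2021; Zheng, 2026) or observations that are informative about the hidden state (Golowich et al., 2022). We assume neither.

² We do not use the convergence theorem of Thomas and Brunskill (2016). Its proof passes from convergence at each point of a countable set to uniform convergence on that set, which is not valid in general.

## 4. Background: Trading Computation for Data

The curve $\ell(d/\ell)^k$ is known from the refutation of random constraints on $2k$ variables (Raghavendra et al., 2017). Guruswami et al. (2022) extended it to arbitrary constraint hypergraphs with random signs, and Kothari et al. (2017) proved corresponding sum-of-squares lower bounds. We borrow the lift to a tensor power from work on tensor principal component analysis (Wein et al., 2019; Hastings, 2020).

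In supervised learning, Daniely et al. (2013) showed that more data can substitute for computation. Hazan et al. (2012) and Christiano (2014) predict directly from a semidefinite relaxation without rounding it. Christiano also notes the exponent $\lceil r/2\rceil$ for labeling $r$ items that are presented together. This is the nonsequential, tabular, polynomial-time case of our result for linear policies. Our use of polynomial approximation in $L_1$ follows Kalai et al. (2008).

Three obstacles separate these results from policy search. First, a policy must act before it sees later observations, which depend on its actions. Second, features may be dense and arbitrarily distributed, so there is no hypergraph to analyze. Third, an importance weight has $L$ factors, while for Gaussian policies we want an exponent that does not depend on $L$.

## 5. Tensor Policy Search (TPS)

TPS takes as input an *expansion of order $k$*, which is a polynomial approximation of the importance weight. With $x\coloneqq(1,\theta)$, the weight of the first $t$ steps is approximated by $(x^{\otimes k})^\top W_t\,x^{\otimes k}$, where $-U_t^{\otimes k}\preceq W_t\preceq U_t^{\otimes k}$. The matrices $U_t$ and $W_t$ are computed from $(h_t,A_t)$. We write $U_t(a)$ and $W_t(a)$ when $A_t$ is replaced by $a$. The parameters $J,n_0,\Delta,\Gamma,\eta$ below are set in §A.1.

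**Candidates.** At each logged step, draw $J-1$ more actions from $\pi_b(\cdot|h_t)$ and insert $A_t$ among them at a uniformly random position. Call the results $a_{t,1},\dots,a_{t,J}$. The augmented episode is distributed as if the agent had drawn $J$ independent candidates and executed one of them uniformly at random.

**Scaling.** Set $\Sigma=I/(1+\rho^2)$ and scan the first half of the episodes. If an episode has a candidate with $U_t(a_{t,j})\not\preceq\Sigma$, add one such matrix to $\Sigma$. Stop after $n_0$ consecutive episodes with no addition, or at the end of the half. From then on, call a step *regular* if all of its candidates satisfy $U_t(a_{t,j})\preceq\Sigma$.

**Lifting and clipping.** Let $T\coloneqq\sqrt\Delta\,\Sigma^{-1/2}[\,I\ \ 0\,]\in\mathbb R^{(d+1)\times(d+2)}$. We work in $(\mathbb R^{d+2})^{\otimes\ell}$, which has dimension $N\coloneqq(d+2)^\ell$. Let $H_t(a)$ be the average, over all sets of $k$ of the $\ell$ factors, of the operator that applies $(T^{\otimes k})^\top W_t(a)T^{\otimes k}$ to those factors and the identity to the rest. Let $\bar H_t(a)$ be $H_t(a)$ with its eigenvalues clipped to $[-\Gamma,\Gamma]$. Set $Z_0\coloneqq I$,

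$$Z_t(a)\coloneqq Z_{t-1}+\mathbf 1\{t\text{ regular}\}\Big(\bar H_t(a)-\frac1J\sum_{j=1}^J\bar H_t(a_{t,j})\Big),\tag{2}$$

and $Z_t\coloneqq Z_t(A_t)$.

**Acting.** Each $Q\succeq0$ with unit trace defines a policy $\pi^Q$. At step $t$ it draws $J$ candidates from $\pi_b$ and executes candidate $a$ with probability proportional to $(\operatorname{tr}QZ_t(a))_+$.

**Searching.** Index the second half of the episodes by $i=1,\dots,n'$, where $n'=\lfloor n/2\rfloor$. Let $Z^{(i)}$ and $G_i$ be the values of $Z_L$ and $G$ in episode $i$. Compute

$$Q_i\propto\exp\Big(-\sum_{j<i}(\eta Y_j+\eta^2Y_j^2)\Big),\qquad Y_i\coloneqq(1-G_i)\,\mathbf 1\{\operatorname{tr}Q_iZ^{(i)}>0\}\,Z^{(i)},\tag{3}$$

with each $Q_i$ normalized to unit trace. This is matrix multiplicative weights (Arora and Kale, 2007) with a second-order correction (Steinhardt and Liang, 2014). TPS returns $\hat\pi\coloneqq\pi^{\bar Q}$, where $\bar Q$ is the mean of the $Q_i$.

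## 6. Theoretical Analysis of TPS

The appendix contains formal statements and proofs, which we summarize here. Theorem 1 shows that TPS competes with every policy at which an expansion of order $k$ is accurate, using $\tilde O(L^2\ell(d/\ell)^k)$ episodes. Theorem 2 constructs expansions for our two families.

The first idea is that the surrogate objective can be made concave. Because (2) is a martingale under $\pi_b$ in every environment,

$$v(\pi^Q)\ge1-\mathbf E\big[(1-G)(\operatorname{tr}QZ_L)_+\big].\tag{4}$$

Thus a good $Q$ is already a good policy, and we never have to recover $\theta$ from it.

The second idea explains what computation buys. A feasible policy is represented by $\ell$ copies of one vector. Averaging over the copies shrinks the eigenvalues that this representation encounters from about $d^k$ to about $(d/\ell)^k$, whatever the features are. We can therefore clip at that level with negligible bias. The sample size is essentially the clipping level times $\ln N\approx\ell\ln d$.

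The third idea removes the horizon from the Gaussian exponent. We pad each episode with an imaginary final step that brings its divergence to exactly $K$. The square root of the padded weight has Hermite coefficients whose squares form a Poisson distribution with mean $K/2$. Truncating just above that mean gives the expansion.

## 7. Lower Bounds for Other Algorithms

Theorem 3 shows, assuming hardness of noisy XOR, that competing with tabular memoryless policies in time $d^{O(d^\gamma)}$ requires exponent $\gamma+(1-\gamma)L/2$ when $L\ge3$. For even $L$ this equals the exponent of TPS. The bound holds even for algorithms that choose their own behavior policies online.

Theorem 4 treats Gaussian policies with large $K$. We construct rewards that look constant to every polynomial of degree up to about $K$, although a policy in $\Theta_K$ earns a high return. Assuming hardness of single-index models, the best exponent at $\epsilon=0.1$ is then

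$$(1-\gamma)K/2\pm O(\sqrt K).$$

To leading order, each additional nat of search radius multiplies the data requirement by $\sqrt{d/\ell}$. We obtain the same leading term, with no assumption, for statistical query algorithms. TPS reads individual episodes, so that bound is evidence of its optimality and does not by itself prove it.

## 8. Conclusion

TPS interpolates between polynomial time and exhaustive search, and it competes with the best feasible policy in any POMDP. Under the stated hardness assumptions, its data exponent is exact for linear policies with a fixed even horizon $L\ge4$, and correct to leading order in $K$ for Gaussian trust regions.

These results concern exponents, and we do not claim that TPS is practical. Its constants grow quickly with $k$, its output uses memory, and unlike MPS it does not use an approximate model. We leave open the gap of $(1-\gamma)/2$ in the exponent for odd horizons, and the case where the divergence is bounded only in expectation.

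## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. In *COLT*, 2024.

A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*, 2021.

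P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

N. Golowich, A. Moitra, and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. In *NeurIPS*, 2022.

V. Guruswami, P. K. Kothari, and P. Manohar. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. In *STOC*, 2022.

M. B. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 4:237, 2020.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? In *NeurIPS*, 2023.

A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008.

M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*, 1999.

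P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

H. N. Mhaskar and E. B. Saff. Where does the $L^p$-norm of a weighted polynomial live? *Transactions of the American Mathematical Society*, 303, 1987.

L. Peshkin and S. Mukherjee. Bounds on sample size for policy evaluation in Markov environments. In *COLT*, 2001.

P. Raghavendra, S. Rao, and T. Schramm. Strongly refuting random CSPs below the spectral threshold. In *STOC*, 2017.

J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. In *ICML*, 2014.

P. S. Thomas and E. Brunskill. Magical policy search: Data efficient reinforcement learning with guarantees of global optimality. In *European Workshop on Reinforcement Learning*, 2016.

N. Vlassis, M. L. Littman, and D. Barber. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory*, 4(4), 2012.

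A. S. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. In *FOCS*, 2019.

Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

## Appendix A. Theoretical Results

We give definitions and assumptions in §A.1 and discuss them in §A.2. We prove the general upper bound in §A.3, apply it to both families in §A.4, and prove the lower bounds in §A.5.

### A.1 Definitions, Parameters, and Assumptions

Fix $\epsilon,\delta\in(0,1)$, $\beta\ge1$, and integers $1\le k\le\ell\le d$.

**Definition 1** (Expansion)**.** *An expansion of order $k$ assigns to each $(h_t,A_t)$ a positive semidefinite matrix $U_t$ on $\mathbb R^{d+1}$ and a symmetric matrix $W_t$ with $-U_t^{\otimes k}\preceq W_t\preceq U_t^{\otimes k}$. Given $\theta$, let $x\coloneqq(1,\theta)$, $u_t\coloneqq x^\top U_tx$, $m_t\coloneqq(x^{\otimes k})^\top W_t\,x^{\otimes k}$, and $m_0\coloneqq1$. The expansion is $(\beta,\epsilon)$-accurate at $\theta$ if, for all $t\ge1$:*

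*(a) $\mathbf E[m_t|h_t]=m_{t-1}$;*

*(b) $\mathbf E[(m_L-w_\theta)_+]\le\epsilon/2$;*

*(c) $\mathbf E[e^{u_t/\beta}]\le2$ and $\mathbf E[\operatorname{tr}U_t]\le\beta\rho^2$.*

TPS uses the following parameters:

$$\sigma^2\coloneqq2(2k)!\,\beta^{2k},\qquad J\coloneqq\lceil(16\sigma/\epsilon)^2\rceil,\qquad n_0\coloneqq\lceil J\ln(4n/\delta)\rceil,\qquad\bar u\coloneqq\beta\ln(16nLJ/\delta),$$

$$n_1\coloneqq(d+1)\log_2\!\big((1+\rho^2)(1+8n^2LJ\beta\rho^2/\delta)\big),\qquad\Delta\coloneqq1+n_1\bar u,$$

$$\Gamma\coloneqq2\,(2\bar u+2\Delta\nu k/\ell)^k,\qquad\eta\coloneqq\frac{\epsilon}{180L^2\Gamma\bar u^k}.$$

Here $\nu$ is the least positive integer for which $2L\Gamma2^{-\nu}\le\epsilon/20$. Let $\lambda\coloneqq1+\ln(ndL\rho/\delta)$, and let $C$ denote constants that depend only on $k,\beta,\epsilon$. Then

$$n_0,\bar u,\nu\le C\lambda,\qquad n_1\le Cd\lambda,\qquad\Gamma\le C(d/\ell)^k\lambda^{3k}.\tag{5}$$

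The next two assumptions are used only for lower bounds. Each is made for every fixed $r\ge3$, $\gamma\in[0,1)$, and $c>0$, and concerns randomized algorithms that run in time $d^{O(d^\gamma)}$.

**Assumption 1** (Noisy XOR)**.** *An equation consists of $r$ distinct uniformly random indices in $\{1,\dots,d\}$ and a sign. In the planted case, the sign is the product of the indexed coordinates of a hidden uniform vector in $\{\pm1\}^d$, flipped with probability $0.1$. In the null case it is uniform. No algorithm given $d^{\gamma+(1-\gamma)r/2-c}$ independently drawn equations distinguishes the cases with advantage $1/2$ for all large $d$.*

**Assumption 2** (Single-index models)**.** *Let $g:\mathbb R\to[0.05,0.95]$ be measurable and uncorrelated under $\mathcal N(0,1)$ with every polynomial of degree less than $r$. Let $u$ be a uniform unit vector in $\mathbb R^d$. A sample consists of $X\sim\mathcal N(0,I_d)$ and a Bernoulli label with mean $g(u^\top X)$. No algorithm given $d^{(1-\gamma)r/2-c}$ samples returns a unit vector $\hat u$ with $\mathbf E[(u^\top\hat u)^2]\ge1/2$ for all large $d$.*

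### A.2 Discussion of Definitions and Assumptions

Definition 1 places no condition on the rewards. For our two families, §A.4 verifies it in every environment.

Assumptions 1 and 2 are unproved conjectures. The first says that the known tradeoff for random constraints is optimal, as the sum-of-squares bounds of Kothari et al. (2017) suggest. For polynomial time, the second is supported by the statistical query and low-degree bounds of Damian et al. (2024). Its dependence on $\gamma$ is the one given by the statistical query calculation in our proof of Theorem 4.

We use one matrix fact repeatedly. If $-B\preceq H\preceq B$, then $H=B^{1/2}MB^{1/2}$ for a symmetric $M$ with $\|M\|\le1$. Hence such two-sided bounds are preserved by tensor products, and

$$|\varphi^\top H\varphi'|^2\le(\varphi^\top B\varphi)(\varphi'^\top B\varphi')\quad\text{for all vectors }\varphi,\varphi'.\tag{6}$$

### A.3 Primary Theoretical Result

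**Theorem 1** (Computation buys data)**.** *Suppose that TPS is given an expansion of order $k$ that is $(\beta,\epsilon)$-accurate at every $\theta\in\Theta$. There is a $C=C(k,\beta,\epsilon)$ such that, if $k\le\ell\le d$ and*

$$n\ge C\,L^2\,\ell\,(d/\ell)^k\,\lambda^{4k+1},\tag{7}$$

*then $v(\hat\pi)\ge\sup_{\theta\in\Theta}v(\pi_\theta)-\epsilon$ with probability at least $1-\delta$. Apart from evaluating the expansion, TPS uses $CnL(d+2)^{O(\ell)}$ operations, and $\hat\pi$ uses $C(d+2)^{O(\ell)}$ operations per step.*

The proof uses four lemmas. Let $F(Q)\coloneqq\mathbf E[(1-G)(\operatorname{tr}QZ_L)_+]$, where the expectation is over a fresh augmented episode with $\Sigma$ fixed. The function $F$ is convex.

**Lemma 1** (Acting)**.** *For every $Q\succeq0$ with unit trace, $\pi^Q$ is well defined and $1-v(\pi^Q)\le F(Q)$.*

**Proof** Let $\omega_t(a)\coloneqq\operatorname{tr}QZ_t(a)$, $\omega_t\coloneqq\omega_t(A_t)$, and $\omega_0=1$. By (2), the mean of $\omega_t(a)$ over the candidates is $\omega_{t-1}$. So if $\omega_{t-1}>0$, some candidate has a positive value, and $\pi^Q$ selects such a candidate.

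The environment sees only the executed actions. The likelihood ratio of an augmented episode under $\pi^Q$, relative to uniform selection, is therefore zero unless every $\omega_t$ is positive. In that case it is

$$\prod_{t=1}^L\frac{\omega_t}{\frac1J\sum_j(\omega_t(a_{t,j}))_+}\le\prod_{t=1}^L\frac{\omega_t}{\omega_{t-1}}=\omega_L.$$

Multiply by $1-G\ge0$ and take expectations. ∎

For the rest of this section fix $\theta\in\Theta$, and define $u_t(a)$ and $m_t(a)$ from $U_t(a)$ and $W_t(a)$.

**Lemma 2** (Scaling)**.** *If (7) holds, then with probability at least $1-\delta/2$: (i) every candidate in the data has $u_t(a)\le\bar u$, (ii) $x^\top\Sigma x\le\Delta$, and (iii) a fresh episode contains an irregular step with probability at most $1/J$.*

**Proof** Each of the $nLJ$ matrices $U_t(a_{t,j})$ is distributed as $U_t$. By Definition 1(c), Markov's inequality, and a union bound, with probability at least $1-\delta/4$ all of them satisfy (i) and have trace at most $8nLJ\beta\rho^2/\delta$.

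On this event $\Sigma\preceq(1+8n^2LJ\beta\rho^2/\delta)I$ throughout the scan. Adding a positive semidefinite $U\not\preceq\Sigma$ at least doubles $\det\Sigma$, so there are at most $n_1$ additions. Initially $x^\top\Sigma x\le1$, and each addition contributes at most $\bar u$. This gives (ii).

By (5) and (7), $(n_1+1)n_0\le n/2$, so the scan ends with a run of $n_0$ episodes without an addition. The probability that such a run begins at some time when $\Sigma$ violates (iii) is at most $n(1-1/J)^{n_0}\le\delta/4$. ∎

When (ii) holds, we can append a coordinate to $\Sigma^{1/2}x/\sqrt\Delta$ to obtain a unit vector $\xi\in\mathbb R^{d+2}$ with $T\xi=x$. Let $\psi\coloneqq\xi^{\otimes\ell}$. Then $\psi^\top H_t(a)\psi=m_t(a)$.

**Lemma 3** (Clipping)**.** *If (ii) holds, $U_t(a)\preceq\Sigma$, and $u_t(a)\le\bar u$, then*

$$|\psi^\top\bar H_t(a)\psi-m_t(a)|\le\Gamma2^{-\nu}\qquad\text{and}\qquad\|\bar H_t(a)\psi\|^2\le\Gamma\bar u^k.$$

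**Proof** We drop $t$ and $a$. Let $\tilde U\coloneqq T^\top UT$, so that $\tilde U\preceq\Delta I$ and $\xi^\top\tilde U\xi\le\bar u$. Let $B$ be the average of $\tilde U^{\otimes k}$ over all sets of $k$ factors. Then $-B\preceq H\preceq B$ and $\psi^\top B\psi\le\bar u^k$. With $P\coloneqq I-\xi\xi^\top$,

$$\tilde U\preceq2\,\xi\xi^\top\tilde U\xi\xi^\top+2P\tilde UP\preceq2\bar uI+2\Delta P.\tag{8}$$

Extend $\xi$ to an orthonormal basis of $\mathbb R^{d+2}$, and consider the product basis of the tensor power. Let $V_j$ be the span of the product vectors in which at most $j$ factors differ from $\xi$. Then $\psi\in V_0$. Also $HV_j\subseteq V_{j+k}$, because each term of $H$ acts on only $k$ factors.

By (8), $B$ is dominated by a matrix that is diagonal in the product basis. Consider a basis vector with $j$ factors that differ from $\xi$. Its diagonal entry is the average product of $k$ out of $\ell$ numbers, of which $j$ equal $2\bar u+2\Delta$ and the rest equal $2\bar u$. By Maclaurin's inequality, this is at most the $k$th power of their mean, $(2\bar u+2\Delta j/\ell)^k$.

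Thus $\varphi^\top B\varphi\le\Gamma/2$ for every unit vector $\varphi\in V_{\nu k}$. The vectors $\psi,H\psi,\dots,H^\nu\psi$ all lie in $V_{\nu k}$, so (6) gives

$$\|H\psi\|^2\le(\Gamma/2)\,\bar u^k\qquad\text{and}\qquad\|H^\nu\psi\|\le(\Gamma/2)^\nu.$$

Clipping does not increase $\|H\psi\|$, which proves the second claim. It moves an eigenvalue $y$ by at most $|y|^\nu/\Gamma^{\nu-1}$. Hence $\|(H-\bar H)\psi\|\le\|H^\nu\psi\|/\Gamma^{\nu-1}\le\Gamma2^{-\nu}$, which proves the first. ∎

Without clipping, $\psi^\top Z_L\psi$ would equal

$$\hat m\coloneqq1+\sum_{t\text{ regular}}\Big(m_t-\frac1J\sum_jm_t(a_{t,j})\Big).$$

**Lemma 4** (Centering)**.** *If $\Sigma$ satisfies (iii), then $\mathbf E[(1-G)\hat m_+]\le1-v(\pi_\theta)+5\epsilon/8$.*

**Proof** Let $e_t\coloneqq m_t-m_{t-1}$ and $\bar e_t\coloneqq\frac1J\sum_jm_t(a_{t,j})-m_{t-1}$. Since $|m_t|\le u_t^k$, Definition 1(a) and (c) give $\sum_t\mathbf E[e_t^2]\le\mathbf E[m_L^2]\le\sigma^2$. Now

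$$m_L-\hat m=\sum_t\bar e_t+\sum_{t\text{ irregular}}(e_t-\bar e_t).$$

The term $\bar e_t$ is the mean of $J$ conditionally independent, centered copies of $e_t$. The first sum is therefore a martingale with second moment at most $\sigma^2/J$.

The term $e_t-\bar e_t$ is centered given the past and the candidates at step $t$, and these determine whether the step is regular. The second sum is therefore a martingale with second moment at most $\sigma^2$. By (iii), it vanishes outside an event of probability at most $1/J$.

By Cauchy–Schwarz, $\mathbf E|m_L-\hat m|\le2\sigma/\sqrt J\le\epsilon/8$. Finally, $\hat m_+\le w_\theta+(m_L-w_\theta)_++|m_L-\hat m|$ and $\mathbf E[(1-G)w_\theta]=1-v(\pi_\theta)$. Apply Definition 1(b). ∎

**Proof of Theorem 1** Condition on a first half of the data for which (ii) and (iii) hold. The second half is independent of it.

By (2), $\|Z^{(i)}\|\le3L\Gamma$, so $\eta\|Y_i\|\le1/2$. For $|y|\le1/2$ we have $e^{-y-y^2}\le1-y$. Let $\Omega_i$ be the trace of the exponential in (3), and let $y_i\coloneqq\operatorname{tr}Q_iY_i$. The Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$, gives $\Omega_{i+1}\le\Omega_i(1-\eta y_i)$. Also $\Omega_1=N$, and $\ln\operatorname{tr}e^A\ge\psi^\top A\psi$. Together these imply

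$$\sum_iy_i\le\frac{\ln N}\eta+\sum_i\psi^\top Y_i\psi+\eta\sum_i\|Y_i\psi\|^2.\tag{9}$$

We first bound the right side. When (i) holds, Lemma 3 applies to every term of (2), so

$$\psi^\top Y_i\psi\le(1-G_i)(\hat m_i)_++2L\Gamma2^{-\nu},\qquad\|Y_i\psi\|^2\le9L^2\Gamma\bar u^k,\qquad|\hat m_i|\le3L\bar u^k.$$

Apply Hoeffding's inequality to the independent variables $(1-G_i)\min\{(\hat m_i)_+,3L\bar u^k\}$. By Lemma 4, with probability at least $1-\delta/4$ their mean is at most

$$1-v(\pi_\theta)+5\epsilon/8+3L\bar u^k\sqrt{\ln(4/\delta)/(2n')}.$$

We next bound the left side. The variable $y_i=(1-G_i)(\operatorname{tr}Q_iZ^{(i)})_+$ lies in $[0,3L\Gamma]$ and has conditional mean $F(Q_i)$. By convexity of the exponential, for $s>0$ the process

$$\exp\Big(\frac1{3L\Gamma}\sum_{j\le i}\big[(1-e^{-s})F(Q_j)-sy_j\big]\Big)$$

is a supermartingale. Take $s=\epsilon/4$ and use $(1-e^{-s})/s\ge1-s/2$. With probability at least $1-\delta/4$,

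$$(1-\epsilon/8)\,\frac1{n'}\sum_iF(Q_i)\le\frac1{n'}\sum_iy_i+\frac{12L\Gamma\ln(4/\delta)}{\epsilon n'}.$$

By Lemma 1 and the convexity of $F$, the left side is at least $1-v(\hat\pi)-\epsilon/8$.

Combining these bounds with (9) and Lemma 2, with probability at least $1-\delta$,

$$v(\pi_\theta)-v(\hat\pi)\le\frac{3\epsilon}4+2L\Gamma2^{-\nu}+9\eta L^2\Gamma\bar u^k+\frac{\ell\ln(d+2)}{\eta n'}+\frac{12L\Gamma\ln(4/\delta)}{\epsilon n'}+3L\bar u^k\sqrt{\frac{\ln(4/\delta)}{2n'}}.$$

Each of the last five terms is at most $\epsilon/20$: the first two by the choice of $\nu$ and $\eta$, and the others by (5) and (7).

TPS does not depend on $\theta$, so the claim for the supremum follows along a sequence of parameters whose values increase to it. Finally, each candidate requires at most $2^\ell+O(1)$ operations on $N\times N$ matrices, which gives the running times. ∎

### A.4 The Two Families

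**Theorem 2** (Upper bounds)**.** *In every environment, the conclusion of Theorem 1 holds:*

*(a) for linear policies, with $k=\lceil L/2\rceil$ and $C=C(L,\pi_{\min},\epsilon)$;*

*(b) for Gaussian policies with $\Theta=\Theta_K$, with $C=C(K,\epsilon)$ and $k$ the least positive integer such that $\Pr(\mathrm{Poisson}(K/2)>k)\le\epsilon^2/4$.*

By Bernstein's inequality, in (b) we have $k\le K/2+O\big(\sqrt{K\ln(2/\epsilon)}+\ln(2/\epsilon)\big)$.

**Proof** We view a polynomial of degree at most two in $\theta$ as a quadratic form in $x=(1,\theta)$.

**(a)** Let $f_s\coloneqq\phi(h_s,A_s)/\pi_b(A_s|h_s)$ and $U_t\coloneqq1\oplus\sum_{s\le t}f_sf_s^\top$. For distinct $s,s'\le t$, the forms $1$, $\theta^\top f_s$, and $(\theta^\top f_s)(\theta^\top f_{s'})$ have matrices between $-U_t$ and $U_t$. The partial importance weight $m_t=\prod_{s\le t}\theta^\top f_s$ is a product of $k$ such forms. Let $W_t$ be the tensor product of their matrices.

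Then $m_t$ is a martingale and $m_L=w_\theta$. Also $u_t\le1+L/\pi_{\min}^2$ and $\operatorname{tr}U_t\le1+L\rho^2/\pi_{\min}^2$. So Definition 1 holds with $\beta=2(1+L/\pi_{\min}^2)$.

**(b)** Let $R\coloneqq\sqrt{2K}$, and define

$$s_t\coloneqq\sum_{j\le t}\Phi_j^\top A_j,\qquad M_t\coloneqq\sum_{j\le t}\Phi_j^\top\Phi_j,\qquad z_t\coloneqq\theta^\top s_t,\qquad q_t\coloneqq\theta^\top M_t\theta.$$

For $\theta\in\Theta_K$ we have $q_L\le R^2$ almost surely, and $w_\theta=\exp(z_L-q_L/2)$. Given $h_t$, the increment $z_t-z_{t-1}$ is $\mathcal N(0,q_t-q_{t-1})$.

Let $\zeta\sim\mathcal N(0,1)$ be independent of the episode, and let $f(y)\coloneqq\exp(Ry/2-R^2/4)$. By the Hermite generating function, the $j$th coefficient of $f$ in the orthonormal Hermite basis has square $e^{-K/2}(K/2)^j/j!$. Truncate $f$ at degree $k$ and rescale it to unit norm in $L_2(\mathcal N(0,1))$. Call the result $p$. Then $\langle p,f\rangle^2\ge1-\epsilon^2/4$. Since $p(\zeta)^2$ and $f(\zeta)^2$ both have mean one,

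$$\mathbf E[(p(\zeta)^2-f(\zeta)^2)_+]\le\tfrac12\|p-f\|_2\,\|p+f\|_2=\sqrt{1-\langle p,f\rangle^2}\le\epsilon/2.\tag{10}$$

For $q\le R^2$ define

$$\Psi(z,q)\coloneqq\mathbf E\Big[p\Big(\big(z+\sqrt{R^2-q}\,\zeta\big)/R\Big)^2\Big].$$

Odd moments of $\zeta$ vanish, so $\Psi$ is a polynomial whose monomials $z^aq^b$ satisfy $a+2b\le2k$. Each monomial is a product of exactly $k$ of the forms $1,z,z^2,q$. At $(z_t,q_t)$, these forms have matrices between $-U_t^0$ and $U_t^0$, where $U_t^0\coloneqq1\oplus(s_ts_t^\top+M_t)$.

Replace each product by a tensor product to obtain $W_t$, so that $m_t=\Psi(z_t,q_t)$. Let $U_t\coloneqq c^{1/k}U_t^0$, where $c=c(K,\epsilon)$ is the sum of the absolute coefficients of $\Psi$. This is an expansion of order $k$.

Condition (a) of Definition 1 holds because independent Gaussian variances add and $\Psi(0,0)=1$.

For condition (b), let $z'\coloneqq z_L+\sqrt{R^2-q_L}\,\zeta$. For every real $y$,

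$$\mathbf E\big[e^{yz'-y^2R^2/2}\big]=\mathbf E\big[e^{yz_L-y^2q_L/2}\big]=1,$$

so $z'/R$ is standard normal in every environment. Given the episode, the conditional means of $p(z'/R)^2$ and $f(z'/R)^2$ are $m_L$ and $w_\theta$. Jensen's inequality and (10) give the condition.

For condition (c), $\mathbf E[e^{yz_t}]\le e^{y^2R^2/2}$ for all $y$, which implies $\mathbf E[e^{z_t^2/(4R^2)}]\le\sqrt2$. Also $u_t\le c^{1/k}(1+R^2+z_t^2)$ and $\mathbf E[\operatorname{tr}U_t]\le c^{1/k}(1+2\rho^2)$. A sufficiently large $\beta=\beta(K,\epsilon)$ therefore works.

Both expansions can be evaluated with $C(d+2)^{O(k)}$ operations per candidate. ∎

### A.5 Lower Bounds

An algorithm *succeeds* if, in every environment, with probability at least $2/3$ it returns a policy with $v(\hat\pi)\ge\sup_\Theta v(\pi_\theta)-0.1$.

**Theorem 3** (Linear policies)**.** *Suppose that Assumption 1 holds, and fix $L\ge3$, $\gamma\in[0,1)$, and $c>0$. Consider all memoryless policies with two actions and $d/2$ observations. No algorithm that uses time $d^{O(d^\gamma)}$ and $d^{\gamma+(1-\gamma)L/2-c}$ episodes succeeds for all large even $d$. This holds for a uniform behavior policy, and also if the algorithm chooses its actions online.*

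**Proof** Take equations on $d/2$ variables with $r=L$. In each episode, the environment draws a new equation and shows its indices one at a time. The agent answers each index with an action in $\{\pm1\}$. The return is one if the product of the actions equals the equation's sign, and zero otherwise. Simulating an episode of any policy consumes one equation.

In the planted case, the hidden vector is a memoryless policy with value $0.9$. In the null case, every policy has value $1/2$. Run the algorithm, execute its output for 200 more episodes, and accept if the mean return exceeds $0.65$. By Hoeffding's inequality, this accepts with probability at least $2/3-e^{-9}$ in the planted case and at most $e^{-9}$ in the null case. That contradicts Assumption 1. ∎

A *statistical query algorithm* does not see episodes. It adaptively asks for expectations, under $\pi_b$, of $[-1,1]$-valued functions of an episode, and each answer may have an arbitrary error of size at most $\tau$. The quantity $\tau^{-2}$ plays the role of the sample size.

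**Theorem 4** (Gaussian policies)**.** *Fix a sufficiently large $K$, and let $\kappa\coloneqq K/2-3\sqrt K$. Consider Gaussian policies with $L=1$, $\Phi_1=I_d$, $\rho=\sqrt d$, and $\Theta=\Theta_K$.*

*(a) There is a $c_K>0$ such that, for large $d$ and every integer $1\le\ell\le d$, a statistical query algorithm that succeeds with at most $e^\ell$ queries needs $\tau^{-2}\ge c_K(d/\ell)^\kappa$.*

*(b) If Assumption 2 holds and $\gamma\in[0,1)$, then no batch algorithm that uses time $d^{O(d^\gamma)}$ and at most $d^{(1-\gamma)\kappa-2}$ episodes succeeds for all large $d$.*

We hide a direction by matching moments (Diakonikolas et al., 2017) and obtain the reward by duality (Diakonikolas et al., 2021). The constant in front of $K$ comes from a range inequality of the kind proved by Mhaskar and Saff (1987). We derive the version that we need.

**Lemma 5** (Hidden reward)**.** *Let $r$ be an integer with $b\coloneqq\sqrt{2(r+1)}\ge70$. There is a measurable $g$ that equals $0.9$ for $|y|>b+1$ and lies in $[0.05,0.15]$ elsewhere, such that $g-0.1$ is orthogonal under $\mathcal N(0,1)$ to all polynomials of degree less than $r$.*

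**Proof** Let $p$ have degree less than $r$. Set $y(z)\coloneqq\frac b2(z+1/z)$, and define the entire function

$$f(z)\coloneqq z^{r-1}p(y(z))\,e^{-b^2(1+z^2)/4}.$$

At $z=e^{i\alpha}$ we have $y=b\cos\alpha$ and $|f(z)|=|p(y)|e^{-y^2/2}$. At real $z$ with $|z|=e^{-s}<1$ we have $|y|=b\cosh s$ and

$$|p(y)|e^{-y^2/2}=|f(z)|\exp\Big((r-1)s-\frac{b^2}4\sinh2s\Big)\le|f(z)|\,z^2e^{-b^2s^3/3},$$

because $\sinh2s\ge2s+4s^3/3$. If $|y|>b+1$, then $s\ge b^{-1/2}$, so $e^{-b^2s^3/3}\le e^{-\sqrt b/3}\le1/16$.

The Fejér–Riesz inequality (Duren, 1970) states that $\int_{-1}^1|h(z)|\,dz\le\frac12\int_0^{2\pi}|h(e^{i\alpha})|\,d\alpha$ for $h$ analytic on the closed unit disk. We apply it to $f(z)(1-z^2)$. Since $|dy/dz|=\frac b2(1-z^2)/z^2$,

$$\int_{|y|>b+1}|p|e^{-y^2/2}dy\le\frac b{32}\int_{-1}^1|f(z)(1-z^2)|\,dz\le\frac b{32}\int_0^{2\pi}|f(e^{i\alpha})\sin\alpha|\,d\alpha=\frac1{16}\int_{-b}^b|p|e^{-y^2/2}dy.$$

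So $p\mapsto\int_{|y|>b+1}p\,e^{-y^2/2}dy$ is a functional of norm at most $1/16$ on a subspace of $L_1([-b,b],e^{-y^2/2}dy)$. By the Hahn–Banach theorem, it is represented by a function $\chi$ supported on $[-b,b]$ with $|\chi|\le1/16$. Take $g\coloneqq0.1+0.8(\mathbf 1\{|y|>b+1\}-\chi)$. ∎

**Proof of Theorem 4** Let $r\coloneqq\lfloor(\sqrt{2K}-3)^2/2\rfloor-1$. For large $K$, Lemma 5 applies, $b+3\le\sqrt{2K}$, and $r/2>\kappa$.

For a unit vector $u$, define an environment in which the action $X\in\mathbb R^d$ earns a Bernoulli return with mean $g(u^\top X)\mathbf 1\{\|X\|^2\le2d\}$. For large $d$, the parameter $\theta=\sqrt{2K}\,u$ is feasible and has value at least $0.9\Pr(\mathcal N(0,1)>-2)-o(1)\ge0.87$. The output of a successful algorithm therefore has expected value at least $\frac23(0.77)>0.51$. On the other hand, every policy satisfies

$$v(\pi)\le0.15+0.75\,\Pr\nolimits_\pi\big(\|X\|^2\le2d,\ |u^\top X|>b+1\big).\tag{11}$$

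**(a)** Let the *null environment* have $0.1$ in place of $g$, and let $g_u(X)\coloneqq g(u^\top X)-0.1$. The Hermite expansion of $g-0.1$ has no terms of degree less than $r$, so $|\mathbf E[g_ug_{u'}]|\le|u^\top u'|^r$. The expectation of a query in environment $u$, minus its null expectation, has the form $\mathbf E[f(X)g_u(X)]$ with $|f|\le2$.

Let $j\coloneqq\ell+4$. Suppose that this difference exceeds $\tau$ on a set $S$ of unit vectors with uniform measure at least $e^{-j}$. Averaging over $S$ and applying the Cauchy–Schwarz and Jensen inequalities gives

$$\tau^2\le4\,\mathbf E_{u,u'\in S}|u^\top u'|^r\le4\big(e^{2j}\,\mathbf E|u^\top u'|^{rj}\big)^{1/j}\le4e^2(rj/d)^{r/2}.$$

The last step uses $\mathbf E|u^\top u'|^s\le(s/d)^{s/2}$, which holds for independent uniform unit vectors and $s\ge2$. The same argument covers differences below $-\tau$.

Now suppose that $\tau^2>4e^2(rj/d)^{r/2}$. Fix the algorithm's random seed and answer each query with its null expectation. These answers are valid for all $u$ outside a set of measure at most $2e^{\ell-j}<0.04$. The resulting policy does not depend on $u$. By Markov's inequality, the probability in (11), averaged over $u$, is then at most $2/(b+1)^2$. Hence the algorithm's value, averaged over $u$ and the seed, is below $0.2$, and it does not succeed.

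So success requires $\tau^{-2}\ge(d/(rj))^{r/2}/(4e^2)$. The claim follows because $j\le5\ell$, $\ell\le d$, and $r/2>\kappa$.

**(b)** Suppose that an algorithm succeeds with $n$ episodes. Given $n$ single-index samples with hidden direction $u$, draw a uniform orthogonal matrix $O$, replace each $X$ by $OX$, and set the label to zero whenever $\|X\|^2>2d$. The result is historical data for environment $Ou$. Run the algorithm, draw an action $X'$ from its output, and let

$$V\coloneqq O^\top X'\,\mathbf 1\{\|X'\|^2\le2d\}.$$

Given $u$, the distribution of $V$ is invariant under orthogonal maps that fix $u$. Therefore

$$\Lambda\coloneqq\mathbf E[VV^\top]=\alpha_1uu^\top+\alpha_2(I-uu^\top)$$

for some $\alpha_1,\alpha_2\ge0$. By (11), $\alpha_1\ge0.48(b+1)^2\ge7$. Since $\|V\|^2\le2d$, we have $\alpha_2\le2d/(d-1)\le4$.

Repeat this procedure independently $9d^2$ times. Let $\hat\Lambda$ be the sample mean of $VV^\top$, and let $\hat u$ be its top unit eigenvector. Then $\mathbf E\|\hat\Lambda-\Lambda\|_F\le2d/(3d)=2/3$, and

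$$3\big(1-(u^\top\hat u)^2\big)\le u^\top\Lambda u-\hat u^\top\Lambda\hat u\le2\|\hat\Lambda-\Lambda\|_F.$$

Thus $\mathbf E[(u^\top\hat u)^2]\ge5/9$. The procedure takes time $d^{O(d^\gamma)}$ and uses $9d^2n\le9d^{(1-\gamma)\kappa}$ samples. Since $\kappa<r/2$ and $\gamma<1$, this contradicts Assumption 2. ∎
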